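\documentclass[9pt,technote]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Fld}{\mathcal{F}}
\newcommand{\Cls}{\mathcal{C}}

\allowdisplaybreaks

\begin{document}
\title{Exact Scale-Invariant Adaptation with Regular Kinetics Requires Autocatalysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The normal form of scale-invariant systems describes their mechanism as an integral feedback. It does so only up to a change of coordinates, and thus leaves open which reactions are needed to build such a system.
Here, we address this question for exact scale-invariance in finite reaction networks of any size. We show that (i) a network which detects fold changes exactly around an asymptotically stable steady-state or limit cycle must contain an autocatalytic subnetwork, even if its parameters are fine-tuned and the range of backgrounds is arbitrarily narrow. This holds for rate laws which are analytic up to zero concentrations and zero input and satisfy polynomial growth bounds, including mass-action, Michaelis-Menten and integer Hill kinetics.
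For a rational class containing these three, we (ii) determine all networks whose scale-invariance survives small, independent, time-dependent fluctuations of all parameters: they are those for which an explicit linear system is solvable. If the output depends on the input, invariance with respect to any analytic transformation other than a scaling cannot survive such fluctuations.
Finally, (iii) a single autocatalytic reaction suffices to approximate every positive scale-invariant response with fading memory, for inputs with bounded relative rate of change.
\end{abstract}

\section{Introduction}
Many sensory systems respond to relative rather than absolute changes of their input \cite{Adler2018,Sontag2025}. This property is called scale-invariance or fold-change detection (FCD) \cite{Goentoro2009,Shoval2010}. For irreducible analytic systems, it is equivalent to a symmetry of the differential equations \cite{Shoval2011,Lang2017}. Starting from this symmetry, Lang \cite{Lang2021} derived a normal form in which an integrator estimates the scale of the input, and the input is divided by this estimate before it is processed. He concluded that the usual distinction between feed-forward and feedback mechanisms is mainly one of coordinates.

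A cell, however, cannot choose its coordinates. Its states are concentrations, and its vector field is a sum of reactions. Which reaction networks are scale-invariant is therefore a separate question. For the weaker property of robust perfect adaptation, structural characterizations exist for networks of any size \cite{Araujo2018,Gupta2022,Hirono2023}. For scale-invariance, the closest results are a screen of about half a million small circuits with power-law kinetics \cite{Adler2017}, and a characterization of approximate invariance in three-node enzymatic networks \cite{Skataric2012}. Many standard models, including all three examples in \cite{Lang2021}, contain rate laws which are singular at zero concentration. They arise as limits of chemical models \cite{Goentoro2009,Kim2014}, and the error of one such limit is analyzed in \cite{Skataric2015}. Exactly invariant models without singularities are also known \cite{Shoval2011,Karin2016}. They are built on a self-replicating species, as are some integral controllers \cite{Drengstig2012,Briat2016}. To our knowledge, it was not known whether self-replication can be avoided by adding sufficiently many intermediates.

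In this article, we show that it cannot. With regular kinetics, exact FCD around a stable steady-state or limit cycle requires autocatalysis (Theorem~\ref{thm:auto}). For the usual rational rate laws, we then characterize all networks whose invariance is robust to time-dependent parameter fluctuations (Theorem~\ref{thm:robust}). In these networks, the integrator of the normal form is a multiple of the logarithm of a single concentration. Last, we show that one autocatalytic reaction is enough to approximate any positive scale-invariant response with fading memory (Theorem~\ref{thm:universal}). Our proofs do not rely on the normal form, but it suggested the results: if $\dot{\hat p}=e$ is its integrator, the gain $w=\exp(-\hat p)$ obeys the growth law $\dot w=-ew$.

\section{Background and Notation}\label{sec:background}
We consider networks with species $X_1,\ldots,X_n$ and finitely many reactions $r$, described by
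\begin{equation}\label{system}
\dot x=f(x,u)=\sum_r\nu_r v_r(x,u),\qquad y=x_1.
\end{equation}
Here, $x\in\R^n_{\geq0}$ are the concentrations, $u>0$ is the externally imposed input, and $y$ is the output. Reaction $r$ has rate $v_r$ and stoichiometric vector $\nu_r\in\mathbb{Z}^n$. It \emph{changes} $X_i$ if $\nu_{ri}\neq0$. Catalysts are counted among its reactants. We denote the solution from $x_0$ by $\xi(t,x_0,u)$ and its output by $y(t,x_0,u)$. Outputs are always compared on their common interval of existence.

We call the kinetics \emph{regular} if, for every $r$:
\begin{itemize}
\item[(K1)] $v_r$ is analytic on a neighborhood of $\R^n_{\geq0}\times\R_{\geq0}$. On this orthant, it is nonnegative, and it vanishes if $x_i=0$ for some $i$ with $\nu_{ri}<0$.
\item[(K2)] For $x\geq 0$ and bounded $u\geq0$, each partial derivative of $v_r$ is bounded by a polynomial in $x$, and $v_r$ itself is bounded by a polynomial in the concentrations of the reactants of $r$.
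\end{itemize}
By (K1), every stoichiometric class $(x_0+\operatorname{span}\{\nu_r\})\cap\R^n_{\geq0}$ is forward invariant. The main examples of regular kinetics are
\begin{equation}\label{ratelaw}
v_r=\frac{k_r\varphi_r}{1+\sum_l k_{rl}\psi_{rl}},
\end{equation}
where $k_r,k_{rl}>0$, the $\varphi_r$ and $\psi_{rl}$ are monomials in $(x,u)$ with nonnegative integer exponents, and the species in $\varphi_r$ are the reactants of $r$. This includes mass-action kinetics (empty sum), Michaelis-Menten kinetics, and Hill activation and repression with integer coefficients.

A nonempty set $S$ of species is \emph{autocatalytic} if there are $\zeta_r\geq0$, nonzero only for reactions with a reactant in $S$, such that
\begin{equation}\label{autocat}
\sum_r\zeta_r\nu_{ri}>0\qquad\text{for all }X_i\in S.
\end{equation}
The network is autocatalytic if it has such a set. This is stoichiometric autocatalysis \cite{Blokhuis2020}, with explicit catalysts allowed as in \cite[Def.~3]{Golnik2026}. There, the reactions must also have a product in $S$, but those without one can be dropped from (\ref{autocat}). The property does not depend on the rate constants.

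We use a weak, local form of FCD, with units chosen such that the reference background is $u=1$. The network \emph{detects fold changes at} $x^*$ if there is an open interval $I\subset\R_{>0}$ containing $1$ such that:
\begin{itemize}
\item[(F1)] For $u\equiv1$, the orbit $\Gamma$ of $x^*$ is a steady-state or a periodic orbit, and is asymptotically stable within its stoichiometric class $\Cls$.
\item[(F2)] For a sequence of numbers $\lambda<1$ tending to $1$, the solution from $x^*$ with constant input $\lambda$ has an $\omega$-limit point $x^\lambda$, such that $x^\lambda\to x^*$ and
\[
y(\cdot,x^\lambda,\lambda u)=y(\cdot,x^*,u)
\]
for all piecewise constant $u$ with values in $I$.
\item[(F3)] The output $y(\cdot,x^*,u)$ is not the same for all these $u$.
\end{itemize}
The original definition \cite{Shoval2010,Shoval2011} assumes a globally asymptotically stable steady-state for every background, and equal outputs for all scalings. It implies (F1) and (F2), where $x^\lambda\to x^*$ follows from the stability argument in the proof of Lemma~\ref{lem:readapt}. Condition (F3) only excludes networks which do not respond. We assume neither observability nor accessibility.

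\section{The Chemical Mechanism of Scale-Invariance}
\subsection{Autocatalysis is necessary}
\begin{theorem}\label{thm:auto}
Let a network with regular kinetics detect fold changes at $x^*$. Then there is a bounded, positive, piecewise constant input for which the solution from $x^*$ either blows up in finite time or satisfies
\[
\limsup_{t\to\infty}\;t^{-1}\log\|x(t)\|>0.
\]
Furthermore, the network is autocatalytic.
\end{theorem}

The proof identifies a function of the state which plays the role of the gain $\exp(-\hat p)$, and an input which forces it to grow exponentially. With $L$ the Lie derivative, define $G_0(x)=x_1$ and
\[
G_m(x;u_1,\ldots,u_m)=L_{f(\cdot,u_1)}\cdots L_{f(\cdot,u_m)}x_1.
\]
We write $x\sim_\lambda x'$ if, for all $m\geq0$ and all $u_j\geq0$,
\begin{equation}\label{sim}
G_m(x;u_1,\ldots,u_m)=G_m(x';\lambda u_1,\ldots,\lambda u_m).
\end{equation}

\begin{lemma}\label{lem:gain}
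Under the assumptions of Theorem~\ref{thm:auto}:
\begin{itemize}
\item[(a)] $x^*\sim_\lambda x^\lambda$.
\item[(b)] If $x\sim_\lambda x'$, then $\xi(t,x,u)\sim_\lambda\xi(t,x',\lambda u)$ for every piecewise constant $u$, as long as both solutions exist.
\item[(c)] There are an integer $d\geq1$ and a continuous, polynomially bounded function $g$ on $\R^n_{\geq0}$ with $g(x^*)\neq0$, such that $x\sim_\lambda x'$ implies $g(x')=\lambda^{-d}g(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply the input values $u_1,\ldots,u_m$ for durations $t_1,\ldots,t_m$. The derivative $\partial_{t_1}\cdots\partial_{t_m}$ of the final output at zero durations is $G_m$. Thus, (F2) gives (\ref{sim}) for $u_j\in I$, and analyticity extends it to $u_j\geq0$. This proves (a).

For (b), it suffices to consider a constant input $\bar u$. Along the two solutions, the difference of the two sides of (\ref{sim}) is analytic in $t$. Its derivatives at $t=0$ are differences of the same form with additional arguments $\bar u$, and thus vanish.

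If every $G_m(x^*;\cdot)$ were constant, the same argument, with independent input values on the two sides, would show that all piecewise constant inputs give the same output from $x^*$. By (F3), some $G_m(x^*;\cdot)$ is therefore not constant. By (K1), it has a nonzero partial derivative of some order $d\geq1$ at $u_1=\cdots=u_m=0$. Let $g(x)$ be this derivative of $G_m(x;\cdot)$. It is a polynomial in partial derivatives of the $v_r$ at $(x,0)$, and thus polynomially bounded by (K2). Differentiating (\ref{sim}) gives $g(x)=\lambda^dg(x')$.
\end{proof}

We cannot simply lower the input step by step and wait for the network to adapt. Adaptation is only asymptotic, and we know nothing about its speed away from $x^*$. The next lemma shows that a suitable input achieves one such step exactly, and in finite time.

\begin{lemma}\label{lem:readapt}
Under the assumptions of Theorem~\ref{thm:auto}, every neighborhood of $x^*$ contains states $z,z'$ with $z\sim_\lambda z'$ for some $\lambda<1$, such that positive piecewise constant inputs steer $x^*$ to $z$, and $z$ to $z'$.
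\end{lemma}
\begin{proof}
The vector fields $f(\cdot,\bar u)$, $\bar u\in(\frac12,2)$, are analytic on a common neighborhood of $\R^n_{\geq0}$. By Nagano's theorem \cite{Nagano1966}, $x^*$ lies on an immersed submanifold $M$ which is invariant under their flows, and whose tangent spaces are spanned by these fields and their iterated Lie brackets. By analyticity in the input values, the same spaces are spanned if $\bar u$ is restricted to any interval around $1$. By (F3), $\kappa=\dim M\geq1$.

Let $P$ be an open, relatively compact neighborhood of $\Gamma$ in $M$. On its closure, the topologies of $M$ and $\R^n$ agree. Choose a compact neighborhood $Q$ of $\Gamma$ in $\R^n$ which misses the boundary of $P$ in $M$, and such that $Q\cap\Cls$ lies in the basin of $\Gamma$. Then $P\cap Q$ is compact.

For small $\varepsilon$ and $u\equiv1$, solutions from the closed $\varepsilon$-neighborhood of $\Gamma$ in $\Cls$ stay in the interior of $Q$, and lie in the $\varepsilon/2$-neighborhood at a common time $T_\varepsilon>0$. By continuous dependence, for inputs sufficiently close to $1$ they stay in $Q$ on $[0,T_\varepsilon]$ and end in the $\varepsilon$-neighborhood. Iterating, we obtain an open interval $J\subset I\cap(\frac12,2)$ around $1$ such that all solutions from $x^*$ with piecewise constant inputs in $J$ stay in $Q$. They then stay in $P\cap Q$. In particular, $x^\lambda\in P$ for $\lambda\in J$, and $x^\lambda\to x^*$ in $M$.

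Let $\Psi(t_1,\ldots,t_\kappa,x)$ be the state reached from $x$ by applying values $u_1,\ldots,u_\kappa$ for durations $t_1,\ldots,t_\kappa$. Since the brackets span the tangent space of $M$, Krener's theorem \cite{Krener1974} gives values $u_j\in J$ and arbitrarily small durations $s_j>0$ such that $\partial\Psi/\partial t$ has rank $\kappa$ at $(s,x^*)$. Set $z=\Psi(s,x^*)$. By the implicit function theorem, there are neighborhoods $N$ of $x^*$ and $N'$ of $z$ in $M$ such that every point of $N$ can be steered to every point of $N'$.

Let $z'$ be the state reached from $x^\lambda$ with values $\lambda u_j$ and durations $s_j$. Then $z\sim_\lambda z'$ by Lemma~\ref{lem:gain}. As $\lambda\to1$, we have $z'\to z$ in $M$, so we can fix $\lambda$ with $z'\in N'$. For $u\equiv1$, the solution from $z$ stays in $P\cap Q$. Its $\omega$-limit set is a nonempty invariant subset of $\Gamma$, and thus equals $\Gamma$. The solution therefore enters $N$, from where we steer it to $z'$.
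\end{proof}

The link between autocatalysis and exponential growth is classical (see \cite{Blokhuis2020,Gagrani2026} for stoichiometric treatments). We need it in the following form, which applies to all trajectories.

\begin{lemma}\label{lem:growth}
If a network with regular kinetics is not autocatalytic, then every solution with bounded input exists for all $t\geq0$ and is bounded by a polynomial in $t$. For a given network, this polynomial depends only on the initial state and on the bound on the input.
\end{lemma}
\begin{proof}
Let $S$ be a nonempty set of species, and suppose that all species outside of $S$ are bounded by a polynomial in $t$ on the interval of existence. This is vacuously true if $S$ contains all species.

Ville's theorem of the alternative states that, for every matrix $A$, either $A\zeta>0$ for some $\zeta\geq0$, or $c^TA\leq0$ for some nonzero $c\geq0$. Since $S$ is not autocatalytic, there is thus a nonzero $c\geq0$ supported on $S$ with $c^T\nu_r\leq0$ for all reactions with a reactant in $S$. By (K2), the rates of all other reactions are bounded by a polynomial in $t$. Hence, $\frac{d}{dt}c^Tx$ is bounded above by a polynomial in $t$, and so is every species in the support of $c$. We remove these species from $S$ and repeat. After at most $n$ steps all species are bounded, which also excludes blow-up.
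\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:auto}]
Take $g$ from Lemma~\ref{lem:gain}, and $z,z',\lambda$ from Lemma~\ref{lem:readapt} with $g(z)\neq0$. Let $u_c$ be an input of duration $T$ steering $z$ to $z'$. We steer $x^*$ to $z$, and then apply $u_c,\lambda u_c,\lambda^2u_c,\ldots$ in succession. This input is bounded. Assume that the solution does not blow up, and set $z_0=z$ and $z_{j+1}=\xi(T,z_j,\lambda^ju_c)$.

We have $z_0\sim_\lambda z_1$. If $z_{j-1}\sim_\lambda z_j$, then Lemma~\ref{lem:gain}(b) with input $\lambda^{j-1}u_c$ gives $z_j\sim_\lambda z_{j+1}$. Thus,
\[
g(z_j)=\lambda^{-jd}g(z)\qquad\text{for all }j\geq0.
\]
Since $g$ is polynomially bounded, $\|z_j\|$ grows at least exponentially in $j$. This proves the first claim. The second follows from Lemma~\ref{lem:growth}.
\end{proof}

\subsection{Robustly invariant networks}
Theorem~\ref{thm:auto} allows arbitrary fine-tuning. In a cell, however, rate constants fluctuate, for example with enzyme levels. We now determine the networks whose invariance survives such fluctuations.

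In this subsection, the rate laws have the form (\ref{ratelaw}), and $k$ is the vector of all $k_r$ and $k_{rl}$. We say that $X_j$ \emph{regulates} $X_i$ if $x_j$ occurs in the rate law of a reaction changing $X_i$. Species other than $X_1$ from which no chain of regulations leads to $X_1$ do not influence the output. We delete them, together with all reactions changing none of the remaining species. We call the result \emph{reduced}, and assume that $u$ still occurs in one of its rate laws, since otherwise the output ignores the input.

Fix nonempty open sets $K$ of positive parameter vectors and $\mathcal{X}_0\subset\R^n_{>0}$ of initial states, and an open interval $I\subset\R_{>0}$. All three may be arbitrarily small. The network is \emph{robustly invariant} with respect to an analytic map $\pi:I\to\R_{>0}$ if the following holds. For every $x_0\in\mathcal{X}_0$, and all piecewise continuous $k(\cdot)$ with values in $K$ and $u(\cdot)$ with values in $I$, there is an $x_0'\in\R^n_{>0}$ such that
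\begin{equation}\label{robust}
y(\cdot,x_0,u;k)=y(\cdot,x_0',\pi(u);k).
\end{equation}
This is the definition of invariance in \cite{Lang2021}, imposed for each time course of the parameters. The state $x_0'$ may depend on $k(\cdot)$ and $u(\cdot)$.

Given $q\in\mathbb{Q}^n$, we define the weight of a monomial by $\wt(u^ax^\alpha)=a+q^T\alpha$. The \emph{weight equations} of the network are the linear equations
\begin{subequations}\label{weights}
\begin{align}
q_1&=0,\\
\wt(\varphi_r)&=q_i&&\text{whenever }\nu_{ri}\neq0,\\
\wt(\psi_{rl})&=0&&\text{for all }r,l.
\end{align}
\end{subequations}

\begin{theorem}\label{thm:robust}
Consider a reduced network with rate laws (\ref{ratelaw}), in at least one of which $u$ occurs. If it is robustly invariant with respect to an analytic map $\pi$, then $\pi$ is a scaling $u\mapsto\lambda u$. Furthermore, the following are equivalent:
\begin{itemize}
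\item[(a)] The network is robustly invariant with respect to infinitely many scalings.
\item[(b)] The weight equations (\ref{weights}) have a solution $q$.
\end{itemize}
In this case, (\ref{robust}) holds for all scalings $\pi(u)=e^pu$ and all initial states, inputs and parameter time courses, with $x_0'=\rho_p(x_0)$ and $\rho_p(x)=(e^{q_1p}x_1,\ldots,e^{q_np}x_n)$.
\end{theorem}

The theorem makes no assumption on steady-states, stability or conservation laws. That (b) is sufficient is the familiar argument of dimensional analysis \cite{Shoval2010,Castro2020}. The new part is its necessity, since for constant parameters there can be symmetries other than scalings \cite{Villaverde2021}.

For the proof, we associate to each reaction $r$ the monomials $\varphi_r$ and $\varphi_r\psi_{rl}$, each paired with the vector $\nu_r$. We enumerate all these pairs as $(\theta_s,\nu_s)$, write $\theta_s=u^{a_s}x^{\alpha_s}$, and define the derivations
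\[
V_s=\theta_s\sum_i\nu_{si}\frac{\partial}{\partial x_i}
\]
of the field $\Fld=\R(x,u)$ of rational functions. For a word $\sigma=(s_1,\ldots,s_m)$, $m\geq0$, let $H_\sigma=V_{s_1}\cdots V_{s_m}x_1$. Let $\Obs\subset\Fld$ be the field of all elements which are algebraic over the field generated by $\R$ and the $H_\sigma$.

We use two standard facts about fields of characteristic zero. First, $V_s\Obs\subset\Obs$, as one sees by differentiating minimal polynomials. Second, an element of $\Fld$ lies in $\Obs$ if it is annihilated by every derivation of $\Fld$ which vanishes on $\Obs$.

The key step is that the turnover rate of every species by every reaction is determined by the output, up to finitely many choices.

\begin{lemma}\label{lem:turnover}
In a reduced network, $\theta_s/x_i\in\Obs$ whenever $\nu_{si}\neq0$.
\end{lemma}
\begin{proof}
We first show that a product of concentrations can be split into its factors. Fix $s$ and a vector $\beta$ of nonnegative integers. We claim that
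\begin{equation}\label{split}
\frac{V_sx^\beta}{x^\beta}\in\Obs\text{ and }\beta_j\nu_{sj}\neq0
\quad\Longrightarrow\quad\frac{\theta_s}{x_j}\in\Obs.
\end{equation}
Set $\mu_i=\nu_{si}\theta_s/x_i$, and define the polynomials
\[
A(t)=\prod_i(1+\mu_it)^{\alpha_{si}},\qquad B(t)=\prod_i(1+\mu_it)^{\beta_i}
\]
over $\Fld$. Since $\beta_j\mu_j\neq0$, $B$ is not constant. The formal flow of $V_s$ is $x_i(\tau)=x_i(1+\mu_it(\tau))$, where $t(\tau)\in\Fld[[\tau]]$ solves $dt/d\tau=A(t)$, $t(0)=0$. Therefore,
\[
B(t(\tau))=\sum_{m\geq0}b_m\frac{\tau^m}{m!},\qquad b_m=\frac{V_s^mx^\beta}{x^\beta}.
\]
As $b_1\in\Obs$ and $b_{m+1}=V_sb_m+b_1b_m$, all $b_m$ lie in $\Obs$.

Let $D$ be a derivation of $\Fld$ vanishing on $\Obs$, acting on the coefficients of polynomials and power series. Applying it to $B(t(\tau))$ gives
\[
D[t(\tau)]=\eta(t(\tau)),\qquad\eta=-\frac{DB}{B'}\in\Fld(t).
\]
Applying it to $dt/d\tau=A(t)$ then gives $\eta'A=DA+A'\eta$. Since $t(\tau)=\tau+O(\tau^2)$, this is an identity of rational functions of $t$, which we write as
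\begin{equation}\label{eta}
\eta'-\frac{A'}{A}\eta=\sum_i\alpha_{si}\frac{t\,D\mu_i}{1+\mu_it}.
\end{equation}
Suppose that $\eta$ has a pole at some $t_0$ in the algebraic closure of $\Fld$, with leading term $c(t-t_0)^{-e}$, $e\geq1$. Let $o\geq0$ be the order of vanishing of $A$ at $t_0$. The left-hand side of (\ref{eta}) then has leading term $-(e+o)c(t-t_0)^{-e-1}$, whereas the right-hand side has at most simple poles. Thus, $\eta$ is a polynomial. Its degree is at most one, because $\deg DB\leq\deg B$. Finally, $D[t(\tau)]=O(\tau^2)$ gives $\eta(0)=\eta'(0)=0$. Hence, $\eta=0$ and $DB=0$.

As $D$ was arbitrary, the coefficients of $B$ lie in $\Obs$. So does its root $-1/\mu_j$, which proves (\ref{split}).

Now call $X_i$ \emph{resolved} if $V_sx_i/x_i\in\Obs$ for all $s$. The lemma states that all species are resolved, and $X_1$ is resolved by the definition of $\Obs$. Let $X_j$ regulate a resolved species $X_i$. Then there is an $s'$ with $\nu_{s'i}\neq0$ and $\alpha_{s'j}>0$, and $\theta_{s'}=x_ih$ with $0\neq h\in\Obs$. For $\beta=\alpha_{s'}$ and every $s$,
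\[
\frac{V_sx^\beta}{x^\beta}=\frac{V_s\theta_{s'}}{\theta_{s'}}=\frac{V_sx_i}{x_i}+\frac{V_sh}{h}\in\Obs.
\]
By (\ref{split}), $X_j$ is resolved. Since the network is reduced, induction along chains of regulations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
For sufficiency, (\ref{weights}) gives
\begin{equation}\label{equivariance}
f_i(\rho_p(x),e^pu)=e^{q_ip}f_i(x,u)
\end{equation}
for all $i$ and all parameter values. Together with $q_1=0$, this proves the last statement, and that (b) implies (a).

For necessity, let the network be robustly invariant with respect to $\pi$. We first show that, for every $x_0\in\mathcal{X}_0$, there is a single $x_0'$ such that
\begin{equation}\label{words}
H_\sigma(x_0,1)\prod_{j=1}^mu_j^{a_{s_j}}=H_\sigma(x_0',1)\prod_{j=1}^m\pi(u_j)^{a_{s_j}}
\end{equation}
for all words $\sigma$ and all $u_j\in I$. We use Sontag's universal input argument \cite{Sontag1979}. Shrink $K$ to an open box, and regard $c=(k,u)$ as a control with values in $K\times I$. For a polynomial $c(t)$ with $c(0)\in K\times I$, let $Z(c,N)$ be the set of pairs of positive states for which the two sides of (\ref{robust}) have the same derivatives of order at most $N$ at $t=0$. This set is defined by polynomial equations and depends only on the $N$-jet of $c$ at zero. By Hilbert's basis theorem, one of these sets, say $Z(c^*,N)$, is minimal under inclusion.

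Robust invariance, applied to $c^*$ held constant after a short time, gives an $x_0'$ with $(x_0,x_0')\in Z(c^*,N)$. If a polynomial $c$ has the same $N$-jet as $c^*$, minimality implies $Z(c,N')=Z(c^*,N)$ for all $N'\geq N$. By analyticity, (\ref{robust}) then holds for $c$ as long as it stays in $K\times I$. By the Stone-Weierstrass theorem, such polynomials uniformly approximate on $[0,T]$ every continuous control starting at $c^*(0)$. These in turn approximate every piecewise constant control in $L^1$, with values in a fixed compact subset of $K\times I$. By continuous dependence, (\ref{robust}) holds with this $x_0'$ for every finite sequence of control values $(k^1,u_1),\ldots,(k^m,u_m)$ and all sufficiently small durations.

Differentiating with respect to the durations gives
\begin{multline*}
\big(L_{f(\cdot,u_1;k^1)}\cdots L_{f(\cdot,u_m;k^m)}x_1\big)(x_0)\\
=\big(L_{f(\cdot,\pi(u_1);k^1)}\cdots L_{f(\cdot,\pi(u_m);k^m)}x_1\big)(x_0').
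\end{multline*}
Both sides are rational in $k^1,\ldots,k^m$ and regular at zero, so the identity also holds near zero. At $k=0$, we have $\partial f/\partial k_r=\nu_r\varphi_r$ and $\partial^2f/\partial k_r\partial k_{rl}=-\nu_r\varphi_r\psi_{rl}$. Taking one such derivative for each $k^j$ gives (\ref{words}).

Next, we show that $\pi$ is a scaling. Since $u$ occurs in a rate law, Lemma~\ref{lem:turnover} implies $\Obs\not\subset\R(x)$. As $\R(x)$ is algebraically closed in $\Fld$, some $H_\sigma$ depends on $u$. For this word, $H_\sigma(\cdot,1)\neq0$ and some $a_{s_j}$ is positive. Choose $x_0\in\mathcal{X}_0$ with $H_\sigma(x_0,1)\neq0$. Varying only $u_j$ in (\ref{words}) shows that $\pi(u)/u$ is a constant $\lambda$. For every $x_0\in\mathcal{X}_0$, (\ref{words}) now yields
\begin{equation}\label{sameH}
H_\sigma(x_0,\bar u)=H_\sigma(x_0',\lambda\bar u)\qquad\text{for all }\sigma\text{ and }\bar u\in I.
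\end{equation}

Finally, assume that (b) fails. The weight equations state that the monomials $x_1$ and $\theta_s/x_i$, $\nu_{si}\neq0$, have weight zero. If they are inconsistent, an integer combination of them reads $b=0$ for a nonzero integer $b$. The corresponding product of powers of these monomials is $u^b$. By Lemma~\ref{lem:turnover}, $u^b\in\Obs$, and thus $u\in\Obs$. Hence, there is an identity
\[
\sum_{j=0}^{d}P_j(H(x,u))\,u^j=0,
\]
where $H$ is a finite list of the $H_\sigma$, the $P_j$ are real polynomials, and $P_d(H(x,u))$ is not identically zero. Fix $(x_0,\bar u)\in\mathcal{X}_0\times I$ with $P_d(H(x_0,\bar u))\neq0$. If the network is robustly invariant with respect to $u\mapsto\lambda u$, we evaluate the identity at $(x_0',\lambda\bar u)$. By (\ref{sameH}), $\lambda\bar u$ is a root of a nonzero polynomial which does not depend on $\lambda$. Only finitely many $\lambda$ are thus possible, and (a) fails.
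\end{proof}

Robust scale-invariance can thus be decided by Gaussian elimination. The weights also locate the mechanism within the network.

\begin{corollary}\label{cor:normal}
In the setting of Theorem~\ref{thm:robust}, let $q$ solve (\ref{weights}), and let $S$ be the set of species of negative weight.
\begin{itemize}
\item[(a)] $S$ is nonempty, and every reaction changing a species in $S$ has a reactant in $S$.
\item[(b)] If a solution from some $x\in\R^n_{>0}$ has an $\omega$-limit point $\rho_p(x)$ with $p<0$, then $S$ is autocatalytic.
\item[(c)] For every $X_i\in S$, the coordinates $\hat p=q_i^{-1}\log x_i$ and $z_j=e^{-q_j\hat p}x_j$, $j\neq i$, transform the network on all of $\R^n_{>0}$ into the normal form of \cite{Lang2021}:
\begin{align*}
\dot{\hat p}&=q_i^{-1}f_i(z,\hat u),&\hat u&=e^{-\hat p}u,\\
\dot z_j&=f_j(z,\hat u)-q_jq_i^{-1}z_jf_i(z,\hat u),&y&=z_1,
\end{align*}
where $z_i=1$.
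\end{itemize}
\end{corollary}
\begin{proof}
Assume that no weight is negative. The monomials in the rate law of a reaction changing a species of weight zero have weight zero. They then contain neither $u$ nor a species of positive weight. Since the network is reduced, all species have weight zero and $u$ does not occur, a contradiction. If $r$ changes a species in $S$, then $\wt(\varphi_r)<0$, so $\varphi_r$ contains a species in $S$. This proves (a).

In (b), there is a time $T$ at which all concentrations in $S$ exceed their initial values. Set $\zeta_r=\int_0^Tv_r\,dt$ for the reactions changing a species in $S$, and $\zeta_r=0$ otherwise. By (a), these numbers are admissible in (\ref{autocat}). Part (c) follows from (\ref{equivariance}) with $x=\rho_{\hat p}(z)$.
\end{proof}

In particular, no species in $S$ can have basal synthesis. If all of them are lost, the network cannot restore them.

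\subsection{One autocatalytic reaction suffices}
Fix $\ell>0$. We call an input $u:\R\to\R_{>0}$ \emph{admissible} if $\log u$ is $\ell$-Lipschitz and $u$ is constant for $t\leq0$. Its relative history at time $t$ is $h_t(s)=u(t-s)/u(t)$, $s\geq0$. It belongs to the set $\mathcal{H}$ of all $h:\R_{\geq0}\to\R_{>0}$ with $h(0)=1$ and $\ell$-Lipschitz logarithm. By the Arzel\`a-Ascoli theorem, $\mathcal{H}$ is compact under locally uniform convergence. A \emph{positive scale-invariant response with fading memory} is a map $u\mapsto F(h_t)$, with $F:\mathcal{H}\to\R_{>0}$ continuous.

\begin{theorem}\label{thm:universal}
For every such $F$ and every $\varepsilon>0$, there is a mass-action network which
\begin{itemize}
\item[(a)] is robustly invariant with respect to all scalings;
\item[(b)] has, for every constant input, a steady-state which is globally asymptotically stable in the positive orthant;
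\item[(c)] is no longer autocatalytic after deleting one reaction $W\to2W$;
\item[(d)] satisfies $|y(t)-F(h_t)|<\varepsilon$ for all admissible inputs and all $t\geq0$, when started in the steady-state for $u(0)$.
\end{itemize}
\end{theorem}
\begin{proof}
We combine the normal form with the filter bank of Boyd and Chua \cite{Boyd1985}; see also \cite{Machines2026} for chemical approximations of responses with fading memory. With $a=2\ell$, consider
\begin{subequations}\label{design}
\begin{align}
\dot w&=aw-auw^2,\label{replicator}\\
\dot z_j&=j(uw-z_j),\qquad j=1,\ldots,N,\\
\dot y&=\gamma\,(A(z)-B(z)y),
\end{align}
\end{subequations}
where $\gamma>0$, and $A$ and $B$ are nonzero polynomials with nonnegative coefficients. Each monomial is a mass-action reaction changing a single species.

The weights $-1$ for $W$ and $0$ for all other species solve (\ref{weights}), which gives (a). With $\chi=1/w$, we have $\dot\chi=a(u-\chi)$. The system is thus a cascade of stable scalar equations, each linear in its own state, which gives (b). After deleting $W\to2W$, every reaction producing a species has only reactants which precede it in the order $W,Z_1,\ldots,Z_N,Y$. Then (\ref{autocat}) fails for the first species of any set $S$, which gives (c).

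For (d), let $\hat u=uw=u/\chi$. We have
\[
\chi(t)=a\!\int_0^\infty\!e^{-as}u(t-s)\,ds,\quad z_j(t)=j\!\int_0^\infty\!e^{-js}\hat u(t-s)\,ds.
\]
The Lipschitz bound gives $\hat u,z_j\in[\frac12,\frac32]$. These formulas express $z_j(t)$ as a function of $h_t$, which is defined on all of $\mathcal{H}$ and continuous by dominated convergence. The functions $z_j$, $j\geq1$, separate the points of $\mathcal{H}$. Indeed, they determine the past of $\hat u$ by the Weierstrass theorem in the variable $e^{-s}$. The past of $\hat u$ determines that of $u=\hat u\chi$ up to a factor, because $\frac{d}{dt}\log\chi=a(\hat u-1)$.

Set $r_j=z_j/(1+z_j)$. By the Stone-Weierstrass theorem, some polynomial $P(r_1,\ldots,r_N)$ is within $\varepsilon/3$ of $F$ on $\mathcal{H}$. So is $\max(P,\min F)$, which is positive and continuous on $[0,1]^N$. We approximate the latter within $\varepsilon/3$ by its Bernstein polynomial of some degree $m$ in each variable. In terms of $z$, this polynomial is $A(z)/B(z)$, where $A$ has positive coefficients and $B=\prod_j(1+z_j)^m\geq1$.

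Since $|\dot z_j|\leq j$, the time derivative of $A/B$ is bounded by a constant $C$ independent of $u$ and $\gamma$. The error $\delta=y-A/B$ satisfies $\delta(0)=0$ and $|\dot\delta+\gamma B\delta|\leq C$. Thus, $|\delta|\leq C/\gamma$, and $\gamma>3C/\varepsilon$ gives (d).
\end{proof}

\section{Examples}
\subsection{The feed-forward loop}
The first example in \cite{Lang2021} is the incoherent feed-forward loop
\[
\dot x=bu-ax,\qquad\dot y=c\frac{u}{x+u}-dy.
\]
It is scale-invariant and not autocatalytic, but its rate law is singular at $x=u=0$. Replacing the denominator by $K_M+x+u$ makes the kinetics regular and the invariance approximate. By Theorem~\ref{thm:auto}, exact FCD cannot be restored by adding species and regular reactions, unless they create an autocatalytic set.

In the coordinate $w=1/x$, the same system reads
\[
\dot w=aw-buw^2,\qquad\dot y=c\frac{uw}{1+uw}-dy.
\]
These rate laws have the form (\ref{ratelaw}), and $q_w=-1$, $q_y=0$ solve the weight equations. The two descriptions have the same input/output dynamics, in agreement with \cite{Lang2021}. Only the autocatalytic one, however, has regular kinetics.

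\subsection{Gene expression networks and circadian rhythms}
Consider a network of mRNAs, proteins and their complexes with regular kinetics. Assume that transcription rates are bounded for bounded inputs, as they are for Hill activation and repression, and that translation rates are bounded by a polynomial in the mRNA levels. Assume further that no other reaction increases the total number of mRNA molecules or of protein monomers. This allows for arbitrary modification, transport, binding and degradation steps.

For bounded inputs, the total mRNA then grows at most linearly in time, and the total protein at most polynomially. By Theorem~\ref{thm:auto}, no such network detects fold changes exactly around a stable steady-state or limit cycle, whatever its size, wiring and parameters. The circadian model in \cite{Lang2021} avoids this conclusion because it describes repression by a pure power law. With a repression term that is regular at zero concentration, its FCD can only be approximate.

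\subsection{The role of the assumptions}\label{sec:assumptions}
Theorem~\ref{thm:auto} needs regularity at zero input, and not only at zero concentration. The network
\[
\dot x_2=u-x_2,\qquad\dot x_3=u^{-1}-x_3,\qquad\dot y=x_2x_3-y
\]
detects fold changes and is not autocatalytic. It is also essential in (F2) that the network reaches the adapted state by itself. The network $\dot w=0$, $\dot y=uw-y$ is scale-invariant if $w$ is reset from outside, and is not autocatalytic.

Theorem~\ref{thm:robust} needs time-dependent parameters. With two constant catalysts $x_2$ and $x_3$, the mass-action network
\[
\dot y=uy\,(k_1x_2-k_2x_3+k_3)
\]
is scale-invariant for every constant $k$, since the bracket can be given any real value by the choice of $x_2,x_3>0$. Its third reaction, however, leads to the unsolvable weight equation $1+q_1=q_1$.

Theorem~\ref{thm:robust} also fails for negative exponents. In
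\[
\dot x_2=-\dot x_3=x_2x_3(k_1-k_2y),\qquad\dot y=k_3u\frac{x_2}{x_3}-k_4y,
\]
a scaling of the input is compensated, for all $k(\cdot)$, by scaling $x_2/x_3$ at fixed $x_2+x_3$. The weight equations would require both $q_2=q_3$ and $1+q_2-q_3=0$.

\section{Discussion}
We showed that exact scale-invariant adaptation has a chemical signature. Under regular kinetics, every network which detects fold changes around a stable steady-state or limit cycle contains an autocatalytic set. This condition depends only on the list of reactions, and thus rules out whole classes of models without knowledge of their parameters. For the rate laws (\ref{ratelaw}), robustness to fluctuating parameters forces the symmetry to scale each concentration separately. The integrator of the normal form is then carried by species which cannot be produced in their joint absence.

Our necessity results concern exact invariance. Approximate invariance is possible without autocatalysis \cite{Skataric2012,Kim2014}, so an observation of FCD at finite precision does not prove that a pathway is autocatalytic. The proof nevertheless suggests a way to tell the two situations apart. Without autocatalysis, Lemma~\ref{lem:growth} bounds every polynomially bounded function of the state, including the gain $g$, by a polynomial in time. After a large $R$-fold drop of the input, raising this gain $R$-fold from a given state thus takes a time of at least a constant times a positive power of $R$. The replicator (\ref{replicator}) comes within a factor of two of its new gain in a time of order $\log R$.

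We did not characterize the networks which are scale-invariant for all constant parameters, but not for fluctuating ones. Section~\ref{sec:assumptions} shows that they exist, and Theorem~\ref{thm:auto} applies to them whenever they satisfy (F1)--(F3). Their classification remains open.

\end{document}
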